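# On the Capacity of Sign-Constrained Networks for Random Patterns When Cell Types Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Dale's law requires all synapses leaving a neuron to have the same sign. It is commonly said to lower the storage capacity of a recurrent network from 2 patterns per neuron to 1. That figure assumes that cell types are assigned independently of the patterns. We determine the capacity when each neuron may be made excitatory or inhibitory to suit them. The setting is the classical one: independent unbiased ±1 patterns, zero thresholds, no self-connections, and no symmetry constraint on the weights. We prove that there is a sharp threshold $\alpha_n$, characterize it exactly through the ground state of an explicit energy function, and show that $1.44<\alpha_n<1.56$ when the number $n$ of neurons is large. Thus $n$ binary choices recover about half of the lost capacity. The transition is all or nothing. Below it, one assignment of types lets every neuron store every pattern. Above it, no assignment serves more than a bounded number of neurons. The same threshold governs the fraction of dichotomies that a sign-constrained perceptron can realize with the best signs. We do not prove that the sequence $\alpha_n$ converges.**

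## 1 Introduction

A perceptron with zero threshold assigns to a pattern $x\in\mathbb R^n$ the sign of $w^Tx$. If its presynaptic neurons have types $s\in\{-1,1\}^n$, with $1$ for excitatory and $-1$ for inhibitory, its weights are confined to
$$\mathbb R^n_s=\{w\in\mathbb R^n: s_jw_j\ge0\text{ for all }j\}.$$
A recurrent memory consists of $n$ perceptrons, each of which must reproduce one coordinate of every stored pattern from the other coordinates. Dale's law says that they all share the same $s$. It does not say what $s$ should be.

Without sign constraints, a perceptron can store about $2n$ random patterns (Cover, 1965; Gardner, 1988). Amit, Campbell, and Wong (1989) found the capacity $n$ for every prescribed sign vector; see also Nadal (1990). Later work treated silent synapses (Brunel, Hakim, Isope, Nadal, & Barbour, 2004) and the balance of excitation and inhibition (Rubin, Abbott, & Sompolinsky, 2017). In these analyses the signs do not depend on the particular patterns.

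One might expect that adapting $s$ makes no difference in a large network. There are only $n$ signs, against order $n^2$ constraints, and a sign that helps one postsynaptic neuron should be of no particular use to the next.

A result of Legenstein and Maass (2008) points the other way. They showed that $n$ linearly independent patterns are shattered by a sign-constrained perceptron with adjustable threshold exactly when some vector $v$ in the interior of $\mathbb R^n_s$ has scalar product 1 with each pattern. Adding a large multiple of $v$ then corrects the signs of any weight vector. So a single choice of types, $s=\operatorname{sign}v$, can serve all dichotomies. For more than $n$ random patterns such a vector typically does not exist, and their criterion does not apply.

This article shows that an approximate version of that vector decides the capacity. In section 2 we state the threshold and locate it between $1.44$ and $1.56$. We know of no earlier bounds for this problem other than the immediate ones, 1 and 2. In section 3 we construct approximate solutions below the threshold. Above it we construct approximate certificates of infeasibility, for all $2^n$ assignments of types at once. In section 4 we make these exact and pass to the recurrent network, whose targets are the patterns themselves.

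The energy function is of the kind introduced by Thouless, Anderson, and Palmer (1977). The use of many nearly orthogonal copies to obtain uniform estimates comes from Subag (2018). We combine it with Gaussian comparison (Gordon, 1988; Stojnic, 2013; Thrampoulidis, Oymak, & Hassibi, 2015) and with conditioning on matrix-vector products (Bolthausen, 2014).

## 2 A Sharp Threshold for the Capacity with Optimal Cell Types

Let the rows of $X\in\{-1,1\}^{m\times n}$ be independent uniformly distributed patterns. Put $\alpha=m/n$ and $A=X/\sqrt n$, and denote the rows of $A$ by $a_i^T$. We write "whp" for "with probability tending to 1 as $n\to\infty$." Norms without a subscript are Euclidean or operator norms.

**Definition 1.** *A dichotomy $\sigma\in\{-1,1\}^m$ is realizable under $s$ if some $w\in\mathbb R^n_s$ satisfies $\sigma_i(Xw)_i>0$ for all $i$. The fraction of realizable dichotomies is $F(s)$. Neuron $\ell$ is trainable under $s$ if the $\ell$th column $\sigma^\ell$ of $X$ is realizable with $w_\ell=0$. The number of trainable neurons is $N(s)$.*

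Hence $N(s)=n$ says that some network with cell types $s$ has all $m$ patterns as strict fixed points.

Let $g$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and write $t_\pm=\max(\pm t,0)$. The function $\psi(z)=\mathbb E(g+z)_+$ increases from $0$ to $\infty$. Define $U:[0,\infty)\to(0,1]$ by
$$U(\psi(z))=\operatorname{Var}\,(g+z)_-,\qquad U(0)=1.$$
The energy of $v\in\mathbb R^n$ is
$$H(v)=\sum_{j=1}^nU(|v_j|)+\frac2\alpha\|Av\|^2. \tag{2.1}$$
The first term is small when $v$ lies deep inside an orthant. The second is small when adding $v$ to a weight vector hardly changes its responses to the patterns.

**Definition 2.** *Let $e(m,n)=n^{-1}\mathbb E\inf_vH(v)$, computed with $A$ replaced by a matrix $G$ of independent $N(0,1/n)$ entries. Let $\alpha_n$ be the least ratio $m/n$ for which*
$$\frac m{2n}+e(m,n)\ge1. \tag{2.2}$$

The energy for $m+1$ patterns is the average of the $m+1$ energies obtained by omitting one pattern. The infimum of an average is at least the average of the infima, so $e(m,n)$ is nondecreasing in $m$.

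**Theorem 1.** *For every $\epsilon>0$ there are $c,C>0$ such that the following hold whp.*

*(a) If $m\le(\alpha_n-\epsilon)n$, then some $s$ satisfies both $N(s)=n$ and $F(s)\ge1-1/n$.*

*(b) If $m\ge(\alpha_n+\epsilon)n$, then every $s$ satisfies $N(s)\le C$ and $F(s)\le \exp(-cn)$.*

By equation 2.2, the capacity lost to Dale's law is, up to $o(1)$, the ratio at which $2-\alpha$ meets twice the ground state energy per neuron.

**Theorem 2.** *For all sufficiently large $n$, $\;1.44<\alpha_n<1.56$.*

For the lower bound we evaluate $H$ at a vector whose signs are those of the eigenvector of $G^TG$ with the smallest eigenvalue. The upper bound follows from Gaussian comparison. Both calculations are in appendix D.

## 3 One Vector That Serves Almost All Dichotomies

In this section $1.4\le\alpha\le1.6$, and we abbreviate $e(m,n)$ to $e_*$.

### 3.1 A Geometric Formulation

For a matrix $M$, let $\Gamma(M)$ be its graph $\{(u,Mu)\}$. Put $\Gamma=\Gamma(A)$, so that $\Gamma^\perp=\{(-A^Ty,y)\}$. A dichotomy $\sigma$ is realizable under $s$ exactly when $\Gamma$ meets the open orthant with signs $(s,\sigma)$. For a sign vector $\tau$, define
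$$Q_B(\tau)=\{x:1\le\tau_kx_k\le B\text{ for all }k\}.$$
Let $Q_B^+(s,\sigma)$ be $Q_B(s,\sigma)$ with the upper bound dropped on the first $n$ coordinates.

The first lemma is a standard estimate of Kashin type (compare Litvak, Pajor, Rudelson, Tomczak-Jaegermann, & Vershynin, 2005). A proof is included in appendix A.

**Lemma 1.** *There are constants $c_0,c>0$ with the following property. Let $M$ be a $p\times q$ matrix of independent fair $\pm1/\sqrt n$ entries, where $n$ is large and $n-1\le p,q\le2n$. With probability at least $1-\exp(-cn)$, we have $\|M\|\le3$ and*
$$\|x\|_1\ge c_0\sqrt n\,\|x\|\qquad\text{for all }x\in\Gamma(M)\cup\Gamma(M)^\perp.$$

Suppose that one of these two subspaces contains a nonzero point $x$ of the closed orthant $\tau$. For $x'$ in the other subspace and $x''\in Q_\infty(\tau)$,
$$c_0\sqrt n\,\|x\|\le\|x\|_1\le x^Tx''=x^T(x''-x')\le\|x\|\,\|x''-x'\|.$$
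By separation, a subspace misses an open orthant only if its orthogonal complement contains a nonzero point of the closed orthant. On the event of lemma 1 we therefore have
$$\operatorname{dist}(\Gamma,Q_B(s,\sigma))<c_0\sqrt n\ \Longrightarrow\ \sigma\text{ is realizable under }s, \tag{3.1}$$
$$\operatorname{dist}(\Gamma^\perp,Q^+_B(s,\sigma))<c_0\sqrt n\ \Longrightarrow\ \sigma\text{ is not realizable under }s. \tag{3.2}$$
Abdalla, Vershynin, and Zou (2026) give a related, algorithmic passage from approximate to exact feasibility.

### 3.2 Two Uniform Estimates

We will write a point of $\Gamma$ or $\Gamma^\perp$ as an offset shared by all dichotomies plus a fluctuation of mean zero. The offset depends on the matrix, so we need a statement that holds for all offsets simultaneously.

Consider a $p\times q$ matrix. Call the first $q$ coordinates of its graph inputs and the other $p$ outputs. A *template* consists of an offset $o\in\mathbb R^{q+p}$ and the law of a random sign vector $\tau$ with independent coordinates, each either constant or fair.

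**Definition 3.** *A template is $K$-admissible if $\|o\|_\infty\le K$ and there are variables $\xi_k=\xi_k(g_k,\tau_k)$, where the $g_k$ are standard normal and independent of each other and of $\tau$, such that*
$$\mathbb E\xi_k=0,\qquad\mathbb E\xi_k^4\le K^4,\qquad\tau_k(o_k+\xi_k)\ge1,$$
*and*
$$\Big(\frac1n\sum_{k>q}\mathbb E(\xi_k-rg_k)^2\Big)^{1/2}\le\beta,\qquad\text{where }\ r^2=\frac1n\sum_{k\le q}\mathbb E\xi_k^2,\quad\beta=\frac1n\sum_{k\le q}\mathbb Eg_k\xi_k. \tag{3.3}$$

**Lemma 2.** *For all $K\ge1$ and $\delta>0$ there is $B$ with the following property. Let $M$ be a $p\times q$ matrix of independent fair $\pm1/\sqrt n$ entries, with $n\le p,q\le2n$. Then whp every $K$-admissible template satisfies*
$$\mathbb E_\tau\operatorname{dist}(o+\Gamma(M),Q_B(\tau))\le\delta\sqrt n.$$

For one template and a Gaussian matrix, inequality 3.3 is the usual Gaussian comparison condition. The difficulty is that there are exponentially many templates. We overcome it by solving $L$ independent instances with mutually orthogonal fluctuations, which is possible because the $\xi_k$ have mean zero. Orthogonality gives a failure probability that is exponentially small in $Ln$, and $L$ can be any constant. Appendix B contains the proof.

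The next lemma, proved in appendix C, relates the energy of binary patterns to the Gaussian quantity $e_*$. Let $H^T$ be obtained from equation 2.1 by replacing each $(Av)_i^2$ with $\min\{(Av)_i^2,T^2\}$.

**Lemma 3.** *For every $\eta>0$ there are $K$ and $T$ such that whp:*

*(a) $H^T(v)\ge n(e_*-\eta)$ whenever $\|v\|\le10\sqrt n$, and $H^T(v)>n$ whenever $\|v\|=10\sqrt n$;*

*(b) $H(v)\le n(e_*+\eta)$ for some $v\in[-K,K]^n$.*

### 3.3 Solutions and Certificates

We have $\psi(z)-\psi(-z)=z$ and $\psi'=\Phi$. Differentiating $U(\psi(z))=\mathbb E(g+z)_-^2-\psi(-z)^2$ gives
$$U'(\psi(z))=-2\psi(-z). \tag{3.4}$$
Thus $U$ is convex and uniformly continuous, decreases from 1 to 0, and has slope $-\infty$ at 0. Taking the variance of $g+z=(g+z)_+-(g+z)_-$ gives
$$U(\psi(z))+U(\psi(-z))+2\psi(z)\psi(-z)=1. \tag{3.5}$$
This identity is what makes our upper and lower bounds meet.

Two kinds of fluctuation are needed. For a coordinate with a constant sign, put $\chi_x(g)=(g+z)_+-x$ when $x=\psi(z)$, and put $\chi_0=0$. Then
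$$x+\chi_x\ge0,\qquad\mathbb E\chi_x=0,\qquad\mathbb E(\chi_x-g)^2=U(x). \tag{3.6}$$
Since $\chi_x$ is 1-Lipschitz, its variance is at most 1, and its fourth moment is bounded uniformly in $x$.

For a coordinate with a fair sign $\sigma$, put $\zeta_{a,b}=\frac12(ag+\sigma|ag+2b|)$. Then
$$\sigma(b+\zeta_{a,b})\ge0,\quad\mathbb E\zeta_{a,b}=0,\quad\mathbb Eg\zeta_{a,b}=\frac a2,\quad\mathbb E\zeta_{a,b}^2=\mathbb E(\zeta_{a,b}-ag)^2=\frac{a^2}2+b^2. \tag{3.7}$$

**Theorem 3.** *Let $1.4\le\alpha\le1.6$, and let $\sigma$ be a uniformly random dichotomy. For all $\eta,\delta>0$ there is $B$ such that the following hold.*

*(a) If $\alpha/2+e_*\le1-\eta$ and $n$ is large, then with probability at least $1-\delta$ some $s$ satisfies $\mathbb E_\sigma\operatorname{dist}(\Gamma,Q_B(s,\sigma))\le\delta\sqrt n$.*

*(b) If $\alpha/2+e_*\ge1+\eta$, then whp every $s$ satisfies $\mathbb E_\sigma\operatorname{dist}(\Gamma^\perp,Q_B^+(s,\sigma))\le\delta\sqrt n$.*

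**Proof of (a).** Take the vector of lemma 3(b) and move each coordinate away from zero by $\kappa$, where $\kappa>0$ is small in terms of $\eta$. Since $\|A\|\le3$, this shows that whp
$$\min_{\kappa\le|v_j|\le K+\kappa}\Big\{\sum_jU(|v_j|-\kappa)+\frac2\alpha\|Av\|^2\Big\}\le n\Big(1-\frac\alpha2-\frac\eta2\Big). \tag{3.8}$$
Let $v$ be a minimizer, and put $s=\operatorname{sign}v$ and $b=Av$.

Let $v^{(i)}$ minimize the same expression with the term of row $i$ omitted. Comparing the two minimizers gives $|b_i|\le|a_i^Tv^{(i)}|$. As $v^{(i)}$ is independent of $a_i$, we get $\mathbb Eb_i^4\le3(K+\kappa)^4$. Let $\bar b$ be $b$ with its entries clipped at a sufficiently large constant. By Markov's inequality, $\|b-\bar b\|\le\kappa\delta\sqrt n/2$ with probability at least $1-\delta/2$.

Use the input variables $s_j\chi_{|v_j|-\kappa}(s_jg_j)$, and let $r\le1$ and $\beta$ be their parameters from 3.3. Equations 3.6 and 3.8 give
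$$2\beta-r^2=1-\frac1n\sum_jU(|v_j|-\kappa)\ge\frac\alpha2+\frac\eta2+\frac{2\|b\|^2}{\alpha n}.$$
Hence $\beta>0$ and
$$\beta^2\ge\alpha\beta-\frac{\alpha^2}4\ge\frac{\alpha r^2}2+\frac{\|b\|^2}n+\frac{\alpha\eta}4.$$

Use the output variables $\zeta_{r,\bar b_i}+\kappa\sigma_i$. Since $\|\bar b\|^2\le\|b\|^2\le n$, equation 3.7 shows that the square of the left side of 3.3 is $\alpha r^2/2+\|\bar b\|^2/n+O(\kappa)$, with an absolute implied constant. So 3.3 holds for small $\kappa$.

After division of all variables by $\kappa$, the template with offset $(v,\bar b)/\kappa$ and signs $(s,\sigma)$ is admissible, with a constant depending only on $\eta$ and $\delta$. Its offset lies within $\delta\sqrt n/2$ of $\Gamma$. Lemma 2, applied with $\delta/2$, gives the claim.

**Proof of (b).** Take $T$ from lemma 3 with $\eta/2$. Write $\bar b$ for $b$ clipped to $[-T,T]$, and let $\rho(b)=2b\bar b-\bar b^2$. This function is convex, has derivative $2\bar b$, and is at least $\min(b^2,T^2)$.

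Fix any $s$. The function
$$\widehat H(v)=\sum_jU(|v_j|)+\frac2\alpha\sum_i\rho((Av)_i)$$
is convex on $\mathbb R^n_s$ and equals $n$ at the origin. By lemma 3(a), it has a minimizer $v\in\mathbb R^n_s$ with $\|v\|<10\sqrt n$ and $\widehat H(v)\ge n(1-\alpha/2+\eta/2)$. No coordinate of $v$ vanishes, because $U'(0+)=-\infty$.

Put
$$b=Av,\qquad y=-\frac2\alpha\bar b,\qquad t=-A^Ty,$$
so that $(t,y)\in\Gamma^\perp$. Write $|v_j|=\psi(z_j)$. By equation 3.4, stationarity says that $s_jt_j=\psi(-z_j)$. Now sum equation 3.5 over $j$ and use $v^Tt=(2/\alpha)b^T\bar b$. The result is
$$\sum_jU(|t_j|)+\frac\alpha2\|y\|^2=n-\widehat H(v)\le n\Big(\frac\alpha2-\frac\eta2\Big). \tag{3.9}$$

We build a template for $M=-A^T$, whose inputs are the $m$ pattern coordinates. By inequality 3.9, there is $a>0$ with $\alpha a^2/2+\|y\|^2/n=1$. For a small $\kappa>0$, use the input variables $\zeta_{a,y_i}+\kappa\sigma_i$. They have $r=1+O(\kappa)$ and $\beta=\alpha a/2$. Therefore
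$$\beta^2=\frac\alpha2\Big(1-\frac{\|y\|^2}n\Big)\ge\frac1n\sum_jU(|t_j|)+\frac\eta2.$$

Let $x_j$ be the point of $[\kappa,1/\kappa]$ nearest to $|t_j|$, and use the output variables $s_j\chi_{x_j-\kappa}(s_jg_j)$. As $\kappa\to0$, the difference $U(x_j-\kappa)-U(|t_j|)$ tends to zero uniformly. So 3.3 holds for small $\kappa$. After division by $\kappa$, we have an admissible template with input offsets $y_i/\kappa$ and output offsets $s_jx_j/\kappa$. Its constant does not depend on $s$, and we apply lemma 2 with $\delta/2$.

It remains to replace this offset by $(t,y)/\kappa\in\Gamma^\perp$. Where $|t_j|>1/\kappa$, the replacement moves coordinate $j$ in the direction $s_j$, which cannot increase the distance to $Q_B^+$. Where $|t_j|<\kappa$, it moves the coordinate by at most 1. In that case $|v_j|$ exceeds a bound that tends to infinity as $\kappa\to0$. Since $\|v\|<10\sqrt n$, there are at most $\delta^2n/4$ such coordinates when $\kappa$ is small. ∎

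## 4 From Random Dichotomies to the Recurrent Network

We now prove theorem 1. Adding patterns cannot increase $F(s)$ or $N(s)$. We may therefore assume that $\epsilon<0.03$ and take $m=\lfloor(\alpha_n-\epsilon)n\rfloor$ in part (a) and $m=\lceil(\alpha_n+\epsilon)n\rceil$ in part (b). By theorem 2 and the monotonicity of $e(m,n)$, theorem 3 applies with $\eta=\epsilon/3$.

The box $Q_B(\sigma)$ is the translate of a fixed cube by $(B+1)\sigma/2$. Each distance $d$ used below is thus a convex $B$-Lipschitz function of $\sigma$. Talagrand's inequality (appendix A) gives
$$\mathbb P_\sigma(d>\mathbb E_\sigma d+\delta\sqrt n)\le\exp(-c_1n) \tag{4.1}$$
for large $n$, where $c_1>0$ depends only on $B$ and $\delta$.

**Below the threshold.** The targets $\sigma^\ell$ are columns of the matrix from which $s$ is computed. We weaken this dependence by choosing $s$ at random, with the exponential mechanism of McSherry and Talwar (2007).

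Fix $\delta<c_0/7$, take $B$ from theorem 3, and set
$$d(s,\sigma)=\min_{w\in Q_B(s)}\operatorname{dist}(Aw,Q_B(\sigma)),\qquad D(s)=\mathbb E_\sigma d(s,\sigma).$$
When $\|A\|\le3$, the value $d(s,\sigma)$ lies between $\operatorname{dist}(\Gamma,Q_B(s,\sigma))$ and four times that distance. So $\min_sD(s)\le4\delta\sqrt n$ with probability at least $1-\delta-o(1)$.

Draw $s$ with probability $\pi(s)$ proportional to $\exp(-n^{3/4}D(s))$. The chance that $D(s)$ exceeds its minimum by more than $\delta\sqrt n$ is at most $2^n\exp(-\delta n^{5/4})$.

Define $d^\ell$, $D^\ell$, and a distribution $\pi^\ell$ on $\{-1,1\}^n$ in the same way, with column $\ell$ deleted and $s_\ell$ ignored. Columns of $A$ have norm $\sqrt\alpha$, so $|d-d^\ell|\le2B$. It follows that
$$\pi(s)\le\exp(4Bn^{3/4})\,\pi^\ell(s).$$
The distribution $\pi^\ell$ and the function $d^\ell$ are independent of $\sigma^\ell$. Inequality 4.1 therefore yields
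$$\mathbb P\big(d^\ell(s,\sigma^\ell)>D^\ell(s)+\delta\sqrt n\big)\le\exp(4Bn^{3/4}-c_1n).$$

Thus, with probability at least $1-\delta-o(1)$, we have $D(s)\le5\delta\sqrt n$ and $d^\ell(s,\sigma^\ell)\le7\delta\sqrt n$ for every $\ell$. Whp lemma 1 holds for $A$ and for all $n$ matrices with one column deleted. Implication 3.1 then gives $N(s)=n$. Together with 4.1, it also gives $F(s)\ge1-\exp(-c_1n)\ge1-1/n$. Since $\delta$ was arbitrary, part (a) follows.

**Above the threshold.** Apply theorem 3(b) with $\delta=c_0/4$. Then 4.1 and 3.2 give $F(s)\le\exp(-c_1n)$ for all $s$.

Fix an integer $L>2/c_1$. For a set $\Lambda$ of $L$ neurons, let $d_\Lambda(s,\sigma)$ be $\operatorname{dist}(\Gamma^\perp,Q_B^+(s,\sigma))$ computed with the columns in $\Lambda$ deleted. This deletion only removes coordinates from $\Gamma^\perp$, so $\mathbb E_\sigma d_\Lambda(s,\sigma)\le\delta\sqrt n$.

Given the remaining columns, the targets $\sigma^\ell$ with $\ell\in\Lambda$ are independent and uniform. The probability that all $L$ of them produce the deviation in 4.1 is at most $\exp(-c_1Ln)$. A union bound over at most $2^nn^L$ pairs shows that whp
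$$\text{for all }s\text{ and }\Lambda,\text{ some }\ell\in\Lambda\text{ has }d_\Lambda(s,\sigma^\ell)\le c_0\sqrt n/2. \tag{4.2}$$

Suppose that $N>L$ neurons are trainable under some $s$. Scale their weight vectors so that $\|(w^\ell,Aw^\ell)\|=1$. Since $w^\ell_\ell=0$, a uniformly chosen set $\Lambda$ of $L$ of these neurons satisfies
$$\mathbb E\sum_{\ell\in\Lambda}\|w^\ell_\Lambda\|^2\le\theta^2,\qquad\theta=\frac L{\sqrt{N-1}}.$$
Choose $\Lambda$ with $\|w^\ell_\Lambda\|\le\theta$ for all $\ell\in\Lambda$.

Delete these coordinates from $w^\ell$, and let $x$ be the resulting point in the graph of the reduced matrix. Then $\|x\|\le1+3\theta$. Every $x''$ in the reduced box $Q_B^+(s,\sigma^\ell)$ satisfies
$$x^Tx''\ge c_0\sqrt n-\theta\sqrt L-3\theta B\sqrt m.$$
Because $x$ is orthogonal to the reduced space $\Gamma^\perp$, this forces $d_\Lambda(s,\sigma^\ell)>c_0\sqrt n/2$ for every $\ell\in\Lambda$ once $N$ exceeds a constant. That contradicts 4.2 and proves part (b). ∎

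## 5 Discussion

For unbiased random patterns and zero thresholds, the familiar loss of one pattern per neuron has two sources of similar size. Between $0.44$ and $0.56$ is lost because all postsynaptic neurons must share the same signs. The rest is lost only if those signs are assigned without regard to the patterns. The recovery comes from a common component $v$ of the weights, which keeps them away from zero while contributing little to the responses. This extends the mechanism found by Legenstein and Maass (2008) to loads at which no pattern set is shattered.

Several questions remain open. Convergence of $\alpha_n$ would follow from convergence of the ground state energy. Such a limit is known for orthogonally invariant models with Ising spins (OpenAI, 2026), but $H$ has continuous spins. We have not given an efficient method for finding optimal types, although once they are found, linear programming supplies the weights. Part (a) of theorem 1 remains true with adjustable thresholds, whereas part (b) is proved only for zero thresholds. Biased patterns and basins of attraction are not treated.

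## Appendix A: Tools and Proof of Lemma 1

We use the following published results.

*Gaussian comparison* (Gordon, 1988; Thrampoulidis et al., 2015). Let $G$ have independent $N(0,1/n)$ entries, and let $g,h$ be independent standard normal vectors. For compact sets $S,S'$ and a continuous function $f$, put
$$Z=\min_{u\in S}\max_{y\in S'}\{y^TGu+f(u,y)\},\qquad Z'=\min_{u\in S}\max_{y\in S'}\Big\{\frac{\|u\|h^Ty-\|y\|g^Tu}{\sqrt n}+f(u,y)\Big\}.$$
Then $\mathbb P(Z<t)\le2\mathbb P(Z'\le t)$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(Z>t)\le2\mathbb P(Z'\ge t)$.

*Convex concentration* (Talagrand, 1995). A convex $B$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/B^2)$, for absolute constants $c,C>0$.

*Singular values* (Bai & Yin, 1993). Let a $p\times q$ matrix have independent $\pm1/\sqrt n$ entries or independent $N(0,1/n)$ entries, where $p\ge q$ are of order $n$. Its extreme singular values are $(\sqrt p\pm\sqrt q)/\sqrt n+o(1)$ whp.

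**Proof of Lemma 1.** The bound $\|M\|\le3$ follows from the last two results. For a fixed unit vector $u$, the Paley–Zygmund inequality gives $|(Mu)_i|\ge1/(2\sqrt n)$ with probability at least $3/16$. Hence $\|Mu\|_1\ge\sqrt n/16$ except with exponentially small probability.

A unit vector with $\|u\|_1\le\gamma^2\sqrt n$ lies within $\gamma$ of a vector with at most $\lceil\gamma^2n\rceil$ nonzero entries. The set of these unit vectors thus has a $4\gamma$-net of size $\exp(c_\gamma n)$, where $c_\gamma\to0$ as $\gamma\to0$. For small $\gamma$, a union bound gives $\|Mu\|_1\ge\sqrt n/32$ on the whole set.

Every unit vector therefore has $\|u\|_1+\|Mu\|_1\ge\min(\gamma^2,1/32)\sqrt n$, while $\|(u,Mu)\|\le4$. The same argument applies to $-M^T$. ∎

We also need two elementary devices. The first is Lindeberg's replacement method (see Chatterjee, 2006).

**Lemma 4.** *Fix $K,L,\lambda>0$. Let $p,q\le2n$, and let $\Theta\subset[-K,K]^{q\times L}$ have at most $\exp(Kn)$ elements. For a $p\times q$ matrix $M$ with rows $a_i^T$, put*
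$$f(M)=\min_{Y\in\Theta}\Big\{f_0(Y)+\sum_i\Psi_i(Y^Ta_i)\Big\},$$
*where $f_0$ is arbitrary and the $\Psi_i$ are $K$-Lipschitz. Changing the entries of $M$ from independent $\pm1/\sqrt n$ to independent $N(0,1/n)$ changes $\mathbb Ef$ and $\log\mathbb E\exp(\lambda f)$ by $o(n)$, uniformly in these data.*

**Proof.** Convolve the $\Psi_i$ with a narrow Gaussian kernel, and replace the minimum by a soft minimum at a small fixed temperature. This changes $f$ uniformly by an arbitrarily small multiple of $n$.

For $k\le3$, the $k$th derivative of the new $f$ in one entry $x=\sqrt nM_{ij}$ is $O(n^{-k/2})$. That of $\exp(\lambda f)$ is $O(n^{-k/2})\exp(\lambda f)$, and setting the entry to zero changes $\exp(\lambda f)$ by a factor $\exp(O(|x|/\sqrt n))$.

The two distributions of $x$ have the same first two moments. By Taylor's formula, replacing one entry changes $\mathbb Ef$ by $O(n^{-3/2})$ and multiplies $\mathbb E\exp(\lambda f)$ by $1+O(n^{-3/2})$. There are $O(n^2)$ entries. ∎

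**Lemma 5.** *Let $f$ and $\Psi\ge0$ be continuous on a compact set, and let $u_0$ minimize $f$. For $T>0$,*
$$\min f\le\min\{f+\min(\Psi,T)\}\le\min\{f+\Psi\}\le\min f+\Psi(u_0).$$
*The two middle terms are equal if $\Psi(u_0)<T$.*

**Proof.** The inequalities are immediate. If $\Psi(u_0)<T$, no point with $\Psi\ge T$ can minimize $f+\min(\Psi,T)$. ∎

## Appendix B: Proof of Lemma 2

Fix a $K$-admissible template. All estimates below are uniform over such templates. Let $L$ be a large integer, to be chosen in step 4, and put $\varepsilon=L^{-1/2}$.

The fourth moment bound allows us to choose $B=B(K,L)$ with $\mathbb E\operatorname{dist}(o+\xi,Q_B(\tau))^2\le\varepsilon^2n/4$. By Chebyshev's inequality, this distance is whp at most $2\varepsilon\sqrt n/3$. Write $Q_B(\tau)-o=I\times J$ with $I\subset\mathbb R^q$ and $J\subset\mathbb R^p$. Let $G$ be a $p\times q$ matrix of independent $N(0,1/n)$ entries.

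**Step 1: One instance.** Let $V\subset\mathbb R^q$ and $W\subset\mathbb R^p$ be fixed subspaces of bounded dimension. Define the compact convex sets
$$\mathcal U=\{u\in V^\perp:\|u\|\le2K\sqrt n,\ \operatorname{dist}(u,I)\le\varepsilon\sqrt n\},$$
$$\mathcal Z=\{z\in W^\perp:\|z\|\le2K\sqrt n,\ \operatorname{dist}(z,J)\le\varepsilon\sqrt n\}.$$
We claim that whp over $(G,\tau)$, uniformly in $V$ and $W$, these sets are nonempty and
$$\min_{u\in\mathcal U,\,z\in\mathcal Z}\|\Pi_{W^\perp}Gu-z\|\le\varepsilon\sqrt n, \tag{B.1}$$
where $\Pi$ denotes orthogonal projection.

Let $g$ and $h$ be the input and output parts of the normal vector in definition 3. Let $u$ and $z$ be the projections of the input and output parts of $\xi$ onto $V^\perp$ and $W^\perp$. The $\xi_k$ are independent and centered, so the components removed have expected squared norm $O(1)$. Hence whp $u\in\mathcal U$ and $z\in\mathcal Z$.

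The left side of B.1 equals
$$\min_{u'\in\mathcal U}\ \max_{y\in W^\perp,\ \|y\|\le1}\Big\{y^TGu'-\max_{z'\in\mathcal Z}y^Tz'\Big\}.$$
Condition on $\tau$ and apply the convex form of Gaussian comparison. Substituting $u$ and $z$ bounds the auxiliary value by
$$\Big(\Big\|\frac{\|u\|}{\sqrt n}h-z\Big\|-\frac{g^Tu}{\sqrt n}\Big)_+.$$
By Chebyshev's inequality and 3.3, this is $o(\sqrt n)$ in probability. The claim follows.

**Step 2: Many instances with the same matrix.** Let $\tau^1,\dots,\tau^L$ be independent copies of $\tau$. We treat them in turn, looking at $G$ only through matrix-vector products.

At the start of each stage, we have revealed $G$ on a subspace $V$ and $G^T$ on a subspace $W$, with $G^TW\subset V$. Initially both subspaces are zero. Every query is a function of earlier answers and of the signs. Since orthogonal components of a Gaussian matrix are independent, induction on the queries shows that the conditional law of $\Pi_{W^\perp}G\Pi_{V^\perp}$ is that of the same block of a fresh Gaussian matrix.

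Step 1 therefore applies at stage $\ell$, with $\tau=\tau^\ell$. Moreover, $G^TW\subset V$ implies $\Pi_{W^\perp}Gu=Gu$ for $u\in V^\perp$.

Minimize $\|Gu-z\|^2$ over $\mathcal U\times\mathcal Z$ by projected gradient descent. If $\|G\|\le3$, the gradient is 20-Lipschitz, and the error after $k$ iterations is $O(K^2n/k)$ (Beck & Teboulle, 2009). A number of iterations depending only on $K$ and $L$ thus produces $u^\ell\in\mathcal U$ with $\operatorname{dist}(Gu^\ell,J)\le3\varepsilon\sqrt n$.

Each iteration uses one product with $G$ and one with $G^T$. Add the queried vectors to $V$ and $W$, respectively. Then add $u^\ell$ and $G^TW$ to $V$, revealing $G$ on them. The dimensions remain bounded. Hence whp all $L$ stages succeed, and the vectors $u^\ell$ are mutually orthogonal.

Move each $u^\ell$ by at most $3\varepsilon\sqrt n$ to a vector with entries in $\varepsilon\mathbb Z\cap[-B-K,B+K]$. These changes have total Frobenius norm at most $3\sqrt n$. Let $\Theta$ be the set of $q\times L$ matrices with entries in this grid and operator norm at most $5K\sqrt n$. Define
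$$f(M)=\min_{(u^1,\dots,u^L)\in\Theta}\ \sum_{\ell=1}^L\operatorname{dist}\big(o+(u^\ell,Mu^\ell),Q_B(\tau^\ell)\big)^2.$$
We have shown that whp $f(G)\le L(4^2+12^2)\varepsilon^2n=160n$.

Call $(\tau^1,\dots,\tau^L)$ *good* if this inequality has conditional probability at least $1/2$. The tuple is good whp. As a function of the standard normal entries of $\sqrt nG$, the quantity $\sqrt f$ is $5K$-Lipschitz, regardless of $L$. Gaussian concentration gives, for every good tuple and all large $n$,
$$\mathbb E\exp(\lambda f(G))\le\exp(n),\qquad\lambda=\frac1{1000K^2}. \tag{B.2}$$

**Step 3: Binary entries.** The function $f$ has the form of lemma 4, except that each $\Psi_i$ is a squared distance to a bounded box and so is not Lipschitz. We have $\Psi_i(x)\le2\|x\|^2+O(1)$.

Let $Y\in\Theta$, and let $a_i$ be a binary row. Write the exponential of a squared norm as a Gaussian integral and use $\cosh t\le\exp(t^2/2)$. This gives
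$$\mathbb E\exp(4\lambda\|Y^Ta_i\|^2)\le(1-200\lambda K^2)^{-L/2}.$$
Consequently
$$\omega_T=\sup_{n,i,Y}\mathbb E\big[\exp(\lambda\Psi_i(Y^Ta_i))\,\mathbf 1\{\Psi_i(Y^Ta_i)\ge T\}\big]$$
tends to zero as $T\to\infty$.

Replace $\Psi_i$ by $\min(\Psi_i,T)$, one row at a time. A minimizer of the remaining terms can be chosen independently of $a_i$. By lemma 5, each replacement lowers $\mathbb E\exp(\lambda f)$ by a factor of at most $1+\omega_T$. Choose $T$ with $\omega_T\le1/2$, so that the total factor is at most $\exp(n)$.

The truncated losses are Lipschitz, and truncation does not increase $f(G)$. Lemma 4 and B.2 now give $\mathbb E\exp(\lambda f(M))\le\exp(3n)$ for every good tuple.

**Step 4: All templates.** By the inequalities of Jensen and Markov,
$$\mathbb P_M\big(\mathbb E_\tau[f(M)\mid\text{good}]\ge\delta^2Ln\big)\le\exp(3n-\lambda\delta^2Ln).$$
Taking all $u^\ell=0$ shows that $f=O(n)$ always. Therefore
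$$L\,\mathbb E_\tau\operatorname{dist}(o+\Gamma(M),Q_B(\tau))^2\le\mathbb E_\tau[f(M)\mid\text{good}]+o(n).$$

Group the admissible templates by the law of $\tau$ and by the cube of side $\delta$ that contains $o$. There are at most $\exp(Cn)$ groups, where $C$ depends only on $K$ and $\delta$. Choose $L$ with $\lambda\delta^2L>C+4$, and take a union bound over one representative of each group.

Offsets in the same group differ by at most $2\delta\sqrt n$. This proves the lemma with $4\delta$ in place of $\delta$, which suffices. ∎

## Appendix C: Proof of Lemma 3

Assume that $\eta<1$. Let $\Theta$ be a fixed compact subset of the ball of radius $20\sqrt n$. Let the entries of the matrix be independent, each either binary or Gaussian. For $v\in\Theta$, the fourth moment of $a_i^Tv$ is bounded by an absolute constant. Lemma 5, applied row by row, gives
$$0\le\mathbb E\min_\Theta H-\mathbb E\min_\Theta H^T\le Cn/T^2. \tag{C.1}$$
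Changing one row changes $H^T$ by at most $2T^2$. The bounded differences inequality gives
$$\mathbb P\big(|\min_\Theta H^T-\mathbb E\min_\Theta H^T|\ge\eta n\big)\le2\exp(-\eta^2n/(4T^4)). \tag{C.2}$$
Choose $T$ with $C/T^2\le\eta$.

The bound on the smallest singular value shows that whp $H(v)\ge0.04\|v\|^2$ for all $v$, for both binary and Gaussian matrices. Applying C.1 and C.2 to the sphere of radius $10\sqrt n$ proves the second assertion of (a). Since $H(0)=n$, the minimum of $H$ is whp attained inside that sphere.

Let $\gamma>0$ be small, and put $k=\lceil\gamma n\rceil$ and $K=10/\sqrt\gamma$. Define
$$\Theta_0=\{v\in[-K,K]^n:\|v\|\le20\sqrt n\}.$$
Let $ne_0$ be the Gaussian expectation of $\min_{\Theta_0}H$. Clearly $e_0\ge e_*$.

Suppose that $\|v\|\le10\sqrt n$, and let $S$ index its $k$ coordinates of largest absolute value. The other coordinates lie in $[-K,K]$. Move $v_S$ to a point $u$ of a $\gamma\sqrt n$-net of the ball of radius $10\sqrt n$ in $\mathbb R^S$. When $\|A\|\le3$, this changes $H^T$ by $O(T\gamma n)$. The new vector belongs to
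$$\Theta_{S,u}=\{v:v_S=u,\ \|v_{S^c}\|_\infty\le K,\ \|v_{S^c}\|\le10\sqrt n\}.$$
There are at most $\binom nk(30/\gamma)^k$ pairs $(S,u)$.

Fix such a pair and condition on the columns in $S$. Making the other columns Gaussian changes $\mathbb E\min_{\Theta_{S,u}}H^T$ by $o(n)$. This follows from lemma 4, applied to a net of $\Theta_{S,u}$ whose radius is an arbitrarily small multiple of $\sqrt n$. By C.1, we may then replace $H^T$ by $H$ at a cost of $\eta n$.

By rotation invariance, the conditional expectation of the minimum now depends on the columns in $S$ only through $\|A_Su\|$. This norm differs from $\sqrt\alpha\|u\|$ by $O(1)$ in mean square. The same holds if those columns are made Gaussian and $u$ is replaced by a constant vector $u'$ of equal norm.

These two replacements therefore change the expected minimum by at most $k+O(\sqrt n)$, where $k$ accounts for the terms $U(|u_j|)$. The entries of $u'$ are at most $K$ in absolute value, so $\Theta_{S,u'}\subset\Theta_0$. For the original matrix we conclude that
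$$\mathbb E\min_{\Theta_{S,u}}H^T\ge n(e_0-\eta-\gamma-o(1)).$$

Choose $\gamma$ small in terms of $\eta$ and $T$. Inequality C.2 and a union bound show that whp
$$\min_{\|v\|\le10\sqrt n}H^T(v)\ge n(e_0-4\eta).$$
For the binary matrix this proves (a), after rescaling $\eta$. The same argument applies to the Gaussian matrix and gives $e_0\le e_*+4\eta+o(1)$.

Finally, keep $K$ fixed and let $T'$ be any constant. Lemma 4 and C.2 show that whp $\min_{\Theta_0}H^{T'}\le n(e_0+2\eta)$ for the binary matrix. By C.1 and Markov's inequality, $\min_{\Theta_0}H$ exceeds this minimum by more than $\eta n$ with probability at most $C/(\eta T'^2)$. Since $T'$ is arbitrary, whp $\min_{\Theta_0}H\le n(e_*+8\eta)$. Rescaling $\eta$ proves (b). ∎

## Appendix D: Proof of Theorem 2

**Lower bound.** Let $m=\lceil1.44n\rceil$. We show that $\limsup e(m,n)<0.28$.

Let $u$ be a unit eigenvector of $G^TG/\alpha$ for its smallest eigenvalue, taken with a random sign. It is uniform on the sphere and independent of the spectrum. Given $u$ and the spectrum, the other eigenvectors form a uniformly distributed basis of $u^\perp$. The smallest eigenvalue tends to $(1-1/1.2)^2=1/36$, and the average of the others tends to 1. Both limits also hold in mean, since these quantities are dominated by a multiple of the normalized trace.

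Take $v_j=\operatorname{sign}(u_j)\,\psi(\sqrt n|u_j|)$. With $z=|g|$, define
$$a=\mathbb E\,z\psi(-z),\qquad b=\mathbb E\,\psi(-z)^2.$$
Since $\psi(z)=z+\psi(-z)$, we have $u^Tv/\sqrt n\to1+a$ and $\|v\|^2/n\to1+2a+b$. Also
$$U(\psi(z))=\Phi(-z)-z\psi(-z)-\psi(-z)^2. \tag{D.1}$$
The variable $\Phi(-z)$ is uniform on $(0,1/2)$. It follows that
$$\limsup e(m,n)\le\Big(\frac14-a-b\Big)+2\Big(\frac{(1+a)^2}{36}+b-a^2\Big). \tag{D.2}$$

To evaluate $a$ and $b$, use $\psi(-z)=\varphi(z)-z\Phi(-z)$ and the identity $\mathbb Ezf(z)=\mathbb Ef'(z)+\sqrt{2/\pi}\,f(0)$. These give $a=1/\pi-1/4$. With $I=\mathbb Ez\varphi(z)\Phi(-z)$, we find
$$\mathbb E\varphi(z)^2=\frac1{2\pi\sqrt3},\qquad2I=\frac1{2\pi}-\mathbb E\varphi(z)^2,\qquad\mathbb Ez^2\Phi(-z)^2=\frac1{12}-2I.$$
Thus $b=\sqrt3/(2\pi)-1/\pi+1/12$. The right side of D.2 is $0.2764\ldots<0.28$, so $\alpha_n>1.44$ for large $n$.

**Upper bound.** Let $m=\lceil1.56n\rceil-1$. We show that $\liminf e(m,n)>0.22$.

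As in appendix C, the minimum of $H$ may be restricted to $\|v\|\le10\sqrt n$. For $\nu=0.41$,
$$\frac2\alpha\|Gv\|^2\ge2\nu\sqrt{n/\alpha}\,\max_{\|y\|=1}y^TGv-\frac{\nu^2n}2.$$
By Gaussian comparison, it suffices to bound from below, whp and for all $v$, the expression
$$\sum_jU(|v_j|)+\frac{2\nu}{\sqrt\alpha}\big(\|h\|\|v\|-g^Tv\big)-\frac{\nu^2n}2. \tag{D.3}$$

Equations 3.4 and D.1 give the tangents to the convex function $U$ at $\psi(1/2)$ and $\psi(1)$. Together with $U\ge0$, they show that $U(x)\ge\mu-2\omega x$ for all $x\ge0$ and for each pair $(\mu,\omega)$ in the following table.

| Range of $\lvert g\rvert$ | Probability | $\mathbb E[\lvert g\rvert;\text{range}]$ | $\mu$ | $\omega$ |
|---|---|---|---|---|
| $[0,0.6)$ | 0.45149 | 0.13144 | 0.4465 | 0.1978 |
| $[0.6,1.5)$ | 0.41489 | 0.40741 | 0.2489 | 0.0834 |
| $[1.5,\infty)$ | 0.13361 | 0.25904 | 0 | 0 |

Choose $(\mu_j,\omega_j)$ according to $|g_j|$. By the Cauchy–Schwarz inequality, expression D.3 is at least
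$$\sum_j\mu_j-\frac{\nu^2n}2+2\|v\|\bigg[\frac{\nu\|h\|}{\sqrt\alpha}-\Big(\sum_j\Big(\omega_j+\frac{\nu|g_j|}{\sqrt\alpha}\Big)^2\Big)^{1/2}\bigg].$$
The table gives
$$\mathbb E\Big(\omega+\frac{\nu|g|}{\sqrt{1.56}}\Big)^2<0.1678<\nu^2,\qquad\mathbb E\mu>0.3048.$$
Since $\|h\|/\sqrt{\alpha n}\to1$, the bracket is positive whp. Hence
$$\liminf e(m,n)\ge0.3048-0.08405>0.22,$$
and $\alpha_n<1.56$ for large $n$. ∎
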